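# Strongly Polynomial Dual Simplex Algorithms for Matchings and Submodular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give deterministic dual simplex pivot rules with strongly polynomial bounds for two linear programs that have exponentially many constraints. The first is the general matching problem on $n$ nodes with all its blossom inequalities, which includes weighted non-bipartite $b$-matching. It takes $O(n^3\log n)$ pivots from any dual feasible basis of the relaxation without these inequalities. The second is the minimum-cost submodular flow problem with finite-valued submodular functions. It takes $O(n^7\log n)$ pivots from any dual feasible basis whose set constraints form chains. With capacities on $m$ arcs, $n$ is replaced by $n+m$. Ties in the ratio test may be broken arbitrarily.

## 1 Introduction

Non-bipartite matching [8, 11] and submodular flow [10] are the two classical extensions of the transshipment problem. Each is a linear program with exponentially many inequalities, and each can be solved in strongly polynomial time by special-purpose methods [1, 13]. The general-purpose approach to such programs, which goes back to [6], adds violated inequalities as they are found and reoptimizes. With dual simplex reoptimization, this is the dual simplex method applied to the full program. To our knowledge, no pivot rule was known to make that method polynomial on either problem.

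Orlin, Plotkin and Tardos [20] gave strongly polynomial dual simplex rules for the transshipment problem. We give such rules for both extensions. The rules never look at the costs, and they use neither a perturbation nor a precomputed optimum.

The general matching problem is integer programming with a matrix whose columns have $\ell_1$-norm at most two. From any dual feasible basis of its linear relaxation, we reach an integral optimum or prove infeasibility in $O(n^3\log n)$ pivots. At most $2n^2$ of these pivots add a blossom inequality, and that inequality is read directly from the basis.

For submodular flows with finite-valued functions we need $O(n^7\log n)$ pivots. The starting basis must be dual feasible and its set constraints must form chains; it may have none at all. This result covers Edmonds' linear program for a minimum-cost common base of two matroids or polymatroids. Both bounds are independent of the numerical data. For ordinary networks they do not improve the $O(nm\log n)$ bound of [20].

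After [20], Armstrong and Jin [2] improved the running time for capacitated networks, and Orlin [19] found a polynomial primal network simplex rule. Dyer and Frieze [7] gave a randomized dual simplex algorithm for totally unimodular programs, but neither of our systems is totally unimodular.

Chandrasekaran, Végh and Vempala [5] solve perfect matching in $O(n\log n)$ rounds of cutting planes. They perturb the costs, treat each linear program as a black box, and solve a further program to decide which cuts to keep. As described in [5], Bunch [4] had earlier given a polynomial cutting plane algorithm for $b$-matching, without an explicit bound. It uses a primal-dual simplex method, a type of method in which the dual solution is maintained separately from the basis.

For submodular flows, Barahona and Cunningham [3] gave a primal simplex method without a polynomial bound. The strongly polynomial dual algorithm of [17] cancels cuts and does not move between bases. Recently Sanità [22] showed that $O(d^3)$ primal pivots suffice on any 0/1-polytope in $\mathbf R^d$. This covers the primal method for ordinary matchings and matroid intersection. It does not cover the dual method, general demands, or general submodular functions.

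Our starting point is a device from Section 4 of [20]: grow a set of nodes reachable within the basis, and pivot only on its boundary. We combine it with Orlin's scaling [18] to solve the matching relaxation. Adding a blossom inequality then shrinks a set of nodes, as in [8, 11, 21]. As in [5], we measure progress by the number of fractional cycles. The main new step shows that a unit change of demand that would make the basis feasible continues to do so after later pivots.

For submodular flows, adding an inequality splits a set of nodes. Here we use the relaxation flow and exchange steps of [12, 15, 16]. A proximity argument in the spirit of Tardos [23] bounds the number of scales.

It remains open whether polynomial bounds hold from arbitrary bases, in which the set constraints may cross.

Section 2 reviews the dual simplex method and bidirected networks. Section 3 treats matchings, and Section 4 treats submodular flows.

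## 2 Preliminaries

Consider a linear program in equality form with non-negative variables, and a dual feasible basis. A *dual simplex pivot* selects a basic variable $\xi$ with value $\bar\xi<0$. Its *tableau row*
$$\xi=\bar\xi+\sum_j\alpha_j\xi_j$$
expresses it in terms of the nonbasic variables. The variables with $\alpha_j>0$ are *eligible*. If there are none, the program is infeasible and we stop. Otherwise $\xi$ leaves the basis, and an eligible variable that minimizes the ratio of reduced cost to $\alpha_j$ enters. Our proofs use only that the entering variable is eligible.

Our programs have a variable $x_e$ for each arc and a slack variable $t_S$ for each of exponentially many sets $S$. A basis is given by the set $B$ of basic arcs and the family $\mathcal L$ of sets whose slack is nonbasic. We call the members of $\mathcal L$ *cuts*. When $t_S$ leaves the basis, the violated cut $S$ is *added*. When $t_S$ enters, the cut is *dropped*. We write $x$ for the current basic solution and $\mathbf 1_v$ for a unit vector.

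A *bidirected network* is an integer matrix $A=(a_{ve})$ whose columns have $\ell_1$-norm one or two. Its $n$ rows are the *nodes* and its $m$ columns are the *arcs*. The *ends* of an arc are the nodes at which it is non-zero. An arc is a *link* if it has two entries $\pm1$, a *half-arc* if it has one entry $\pm1$, and a *loop* if it has one entry $\pm2$. We assume that $A$ has full row rank, and we also write $B$ for the basis matrix.

Trees consist of links only. A *signing* of a tree is a vector $\sigma$ that is $\pm1$ on its nodes and zero elsewhere, such that
$$\sigma(e):=\sum_v\sigma_va_{ve}$$
vanishes on the arcs of the tree. Every tree has two signings. Since columns have norm at most two, the following holds for every arc $e$:
$$\text{if }\sigma(e)\ne0,\text{ then }\sigma_ua_{ue}\text{ has the sign of }\sigma(e)\text{ at every end }u\text{ of }e\text{ in the tree.}\tag{1}$$

For nodes $s,u$ of a signed tree, define $\pi_{su}$ as follows. On an arc $g$ of the path from $s$ to $u$ it equals $\sigma_pa_{pg}$, where $p$ is the end of $g$ nearer to $s$. Elsewhere it is zero. Then
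$$A\pi_{su}=\sigma_s\mathbf 1_s-\sigma_u\mathbf 1_u.\tag{2}$$

Each component of a basis has as many arcs as nodes. It therefore contains either exactly one half-arc or exactly one cycle, where a loop counts as a cycle. We call this half-arc or cycle the *anchor*. Deleting a basic arc $e$ leaves exactly one component that is a tree, the *floating tree* of $e$.

**Lemma 2.1** Let $H$ be the floating tree of $e$, let $\sigma$ be a signing of $H$, and let $s\in H$. Then $\sigma(e)\neq0$, and $\sigma_sB^{-1}\mathbf 1_s$ equals $1/\sigma(e)$ on $e$. On the arcs of $H$ it equals the average of $\pi_{su}$ over the ends $u$ of $e$ in $H$.

*Proof:* The vector $\sigma$ annihilates all other basic columns, so $\sigma(e)\ne0$. The rows of $H$ contain no basic arcs other than $e$ and the arcs of $H$, and they determine the values on these arcs. By (1) and (2), the stated values satisfy these rows. ∎

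**Lemma 2.2** Let $f$ be zero outside $B$, with $Af$ integral.

(a) The vector $B^{-1}\mathbf 1_v$ is $\pm1$ on the path from $v$ to its anchor. It is $\pm1$ on the anchor if this is a half-arc, and $\pm\frac12$ on every arc of the anchor otherwise. Elsewhere it is zero.

(b) The vector $f$ is integral outside the cycles. On a cycle it is integral if the sum of $Af$ over the component is even. Otherwise all its values on the cycle are odd multiples of $\frac12$.

(c) If $f\ge0$ and $f\pm B^{-1}\mathbf 1_v$ is negative on $e$, then $f_e=0$.

*Proof:* For (a), apply Lemma 2.1 to an arc of the anchor. Part (b) follows by linearity, and (c) follows from (a) and (b). ∎

When $e$ leaves the basis, we let $\tau$ be the signing of its floating tree with $\tau(e)<0$. Summing the equations $Ax=b$ with the signs $\tau$ gives the tableau row
$$|\tau(e)|\,x_e=-\tau\cdot b+\sum_{g\notin B}\tau(g)\,x_g.\tag{3}$$
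Thus $\tau\cdot b>0$, and the entering arc $g$ has $\tau(g)>0$.

## 3 A dual simplex algorithm for matchings

Let $A$ be a bidirected network, and let $b$ be a vector of integral *demands*. The *general matching problem* is to minimize $c\cdot x$ over the integral solutions of $Ax=b$, $x\geq0$.

For a node set $S$, let $\delta(S)$ be the set of arcs $e$ for which $\sum_{v\in S}a_{ve}$ is odd. These are the half-arcs at $S$ and the links with exactly one end in $S$. Call $S$ *odd* if its total demand is odd. By parity, every integral solution satisfies the *blossom inequality* $x(\delta(S))\ge1$ for every odd $S$. We apply the dual simplex method to
$$\min\{c\cdot x:\ Ax=b,\quad x(\delta(S))-t_S=1\ \ (S\text{ odd}),\quad x,t\ge0\}.\tag{M}$$
Sections 3.1 and 3.2 solve the relaxation without cuts. Sections 3.3 and 3.4 continue from its optimal basis.

### 3.1 The procedure AUGMENT

Put $\theta=1/(3n)$. A *$\Delta$-pseudoflow* is a vector $f\ge0$, zero outside $B$, such that all entries of $Af$ are multiples of $\Delta$. Its *deficit* is $d=b-Af$. A node $v$ is *large* if $|d_v|\ge(1-\theta)\Delta$.

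The procedure AUGMENT (Figure 1) grows a tree $R$ of basic links, with signing $\sigma$, from a large node $s$. A basic arc $e$ outside this tree is *open* at an end $u\in R$ if $\sigma_ua_{ue}>0$ or $f_e>0$. It is *blocking* if it has an end in $R$ and is open at none.

```
procedure AUGMENT(s);
    R ← {s};  σ_s ← sign of d_s;
    repeat
        while an open link has an end outside R do
            add it to R and extend σ;
    (a) if some arc is open then
            add Δ σ_s B⁻¹1_s to f and return;
    (b) if σ_q d_q < −θΔ for some q ∈ R then
            add Δ π_sq to f and return;
    (c) pivot on a blocking arc e with x_e < 0;
end.
```
Figure 1: Procedure AUGMENT.

**Lemma 3.1** Step (c) is always possible, and $f$ remains a $\Delta$-pseudoflow.

*Proof:* In (a), the open arc has all its ends in $R$, so it lies on the anchor. By Lemma 2.1 and (1), the step decreases only arcs with $f>0$. Lemma 2.2(c), applied to $f/\Delta$, shows that none becomes negative.

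Step (b) also decreases only arcs with $f>0$. If one of them did not carry a multiple of $\Delta$, it would lie on a cycle with $f>0$ throughout. All nodes of this cycle would be in $R$ and one of its arcs would be open, so (a) would have applied.

In (c), every blocking arc has $f_e=0$ and $\sigma(e)<0$. All other basic arcs have $\sigma(e)=0$. Since $A(x-f)=d$,
$$\sum_{e\text{ blocking}}\sigma(e)x_e=\sigma\cdot d\ge(1-n\theta)\Delta>0.$$
Hence some blocking arc has $x_e<0$. After it leaves, $f$ is still zero outside the basis. ∎

In a directed network, an arc deleted during such a search never returns [20, Lemma 4.6]. That argument does not extend to bidirected networks, so we count differently.

**Lemma 3.2** A call of AUGMENT makes at most $4n^2$ pivots.

*Proof:* Consider the pivots made while $R$ is fixed. In all but the last, the entering arc either has no end in $R$ or is blocking. Arcs with no end in $R$ do not leave, so there are at most $n$ pivots of the first kind.

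Call a component of the basis with the nodes of $R$ deleted a *branch*. Branches are never split, so at most $2n$ node sets occur as branches.

Suppose that a blocking arc $g$ enters, and let $H$ be the floating tree. If $R\subseteq H$, then (1), applied to the leaving arc, gives $\tau=\sigma$ on $R$. But then $\tau(g)>0$ makes $g$ open. So $H$ is disjoint from $R$ and is a branch.

After the pivot, $g$ is the only basic arc joining $H$ to the rest, and $x_g=\tau\cdot b/\tau(g)>0$. Blocking arcs enter only at a floating branch, so this remains true as long as $H$ is a branch and a tree. Therefore $H$ does not float again, and there are at most $2n$ pivots of the second kind.

Each of the at most $n$ trees $R$ thus accounts for at most $3n+1$ pivots. ∎

### 3.2 Solving the relaxation

We adapt the scaling scheme of [18]. To *contract* a basic link $e$ with ends $u,v$, replace these two rows by a new node whose row is $(\text{row }u)-a_{ue}a_{ve}(\text{row }v)$. To contract a basic loop or half-arc, delete its row. Apply the same operation to $b$ and $d$, and ignore zero columns. The result is a bidirected network with basis $B-e$, in which the remaining tableau rows are unchanged. Its pivots are therefore pivots of the original program. We keep the original values of $n$ and $\theta$.

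Assume $b\neq0$, since otherwise the starting basis is optimal. Begin with $f=0$ and $\Delta=\max_v|b_v|$. A *phase* calls AUGMENT until no node is large, and then contracts all arcs with $f_e>10n\Delta$. If now $d=0$, we stop. Otherwise the next phase has parameter $\Delta'=\Delta/2$, except that $\Delta'=\min\{\Delta/2,\max_v|b_v|\}$ if $f=0$ on the contracted network.

Let $\varphi(v)=\lfloor |d_v|/\Delta+\theta\rfloor$, so that $v$ is large exactly when $\varphi(v)\ge1$. Consider an endpoint $s$ or $q$ of an augmentation. If its absolute deficit was at least $\Delta$, its value of $\varphi$ falls by one. Otherwise its absolute deficit ends below $(1-\theta)\Delta$, and its value of $\varphi$ is zero. Hence the number of augmentations in a phase is at most the initial value of $\sum_v\varphi(v)$.

**Lemma 3.3** There are $O(n\log n)$ phases and $O(n\log n)$ calls of AUGMENT.

*Proof:* After the contractions of a phase we have $\|d\|_1\le n\Delta$ and $f\le10n\Delta$. Every remaining node therefore satisfies
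$$|b_v|\le21n^2\Delta.\tag{4}$$

Suppose that $v$ is large at the start of the next phase and was not just created. Then $\varphi(v)=1$, and we claim that $|b_v|\ge\theta\Delta'$. This is clear if $f=0$. Otherwise
$$(1-\theta)\Delta'\le|d_v|<(2-2\theta)\Delta',$$
and the claim follows because $b_v-d_v$ is a multiple of $2\Delta'$. By (4), $v$ disappears within $O(\log n)$ phases. At most $2n$ nodes ever exist, so such nodes account for $O(n\log n)$ calls.

A node just formed from $k$ old nodes has $\varphi\le2k$. These nodes and the first phase account for $O(n)$ further calls.

Now consider a phase, other than the last, that contracts nothing. If it ends with $f\ne0$, some node has $|(Af)_v|\ge\Delta$, and hence $|b_v|\ge\theta\Delta$. If it ends with $f=0$, some node has $|b_v|\ge\Delta'$. In both cases (4) forces a contraction within $O(\log n)$ phases. There are at most $n$ contractions. ∎

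**Theorem 3.4** From any dual feasible basis, the algorithm solves the relaxation or proves it infeasible in $O(n^3\log n)$ pivots.

*Proof:* The bound follows from Lemmas 3.2 and 3.3. It remains to show that $x\ge0$ on the contracted arcs when $d=0$.

Each current row is a signed sum of original rows. Give it a representative original node with sign $+1$, inherited from $u$ when a link is contracted. Let $\tilde d$ equal $d$ at the representatives and zero at the other original nodes. In the original network put $\tilde f=B^{-1}(b-\tilde d)$. This vector agrees with $f$ on the uncontracted arcs, so a pivot does not change it. By Lemma 2.2(a), any other step changes each entry of $\tilde f$ by at most the $\ell_1$-norm of the change in $\tilde d$.

The contractions that end a phase with parameter $\Delta$ together change $\tilde d$ by at most $2n\Delta$. The next phase makes at most $n\Delta/\Delta'+1/3$ augmentations, which change $\tilde d$ by at most $3n\Delta$ in total. Summing over this and all later phases gives at most $10n\Delta$. Thus $\tilde f$ stays positive on every contracted arc. At the end $x=\tilde f\geq0$. ∎

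### 3.3 Nested bases

The cuts will form a laminar family, so there are fewer than $2n$ of them at any time. We refer to nodes and cuts together as *elements*. Every element has an equation in (M). For a cut, the arc coefficients are $0$ or $1$ and the demand is $1$.

An element contained in no other cut is *outer*. Every other element is a *child* of the smallest other cut that contains it; a node $v$ may be the child of a cut $\{v\}$. A link or loop *belongs to* the smallest cut that contains all its ends, if there is one. All remaining arcs are *outer*.

The equations of the outer elements involve only outer arcs. They form a bidirected network, the *outer network*, with matrix $\hat A$ and demands $\hat b$. This network has no loop at a cut.

The equations of the children of a cut $S$ involve only arcs that belong to $S$ and arcs of $\delta(S)$. The former define a bidirected network $N_S$, which has no half-arcs and has odd total demand. Each arc of $\delta(S)$ occurs in exactly one of these equations, with coefficient $\pm1$.

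We call a basis *nested* if it satisfies the following conditions.

**N1.** $\mathcal L$ is laminar.

**N2.** For each $S\in\mathcal L$, the basic arcs that belong to $S$ form a connected basis $B_S$ of $N_S$.

**N3.** The basic solution $h^S$ of $N_S$ is positive on every arc of $B_S$.

The matrix of a nested basis is block triangular, so its outer arcs form a basis $\hat B$ of the outer network. A basis without cuts is nested.

**Lemma 3.5** Let $S$ be a cut of a nested basis, and let $w\geq0$ be given on $\delta(S)$, with $w(\delta(S))=1$. The equations of the children of $S$, with zero slacks, extend $w$ uniquely to $B_S$. The extension is non-negative, and it is integral if $w$ is.

*Proof:* The extension is a convex combination, with weights $w_g$ for $g\in\delta(S)$, of vectors $h^S\pm B_S^{-1}\mathbf 1_u$. By N3 and Lemma 2.2(b), $h^S$ is a positive odd multiple of $\frac12$ on the cycle and a positive integer on the rest of $B_S$. By Lemma 2.2(a), each of these vectors is non-negative and integral. ∎

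Applying the lemma from the outside inward shows that $x\ge0$ whenever $x$ is non-negative on the outer arcs. If $x$ is also integral on them, then it is integral everywhere. It then satisfies all blossom inequalities, and the basis is optimal for (M).

Suppose instead that $x\ge0$ is fractional on a cycle $C$ of $\hat B$. Among the components formed by the outer arcs with $x>0$, let $U$ be the one containing $C$. Let $S(C)$ be the set of nodes that make up the elements of $U$. Then $x$ vanishes on $\delta(S(C))$, and $S(C)$ is odd by Lemma 2.2(b). Its slack is $-1$, so we may add it as a cut.

**Lemma 3.6** A pivot that removes a negative outer arc, or adds $S(C)$, keeps the basis nested.

*Proof:* Suppose that $S=S(C)$ is added. The basic arcs that now belong to $S$ are the arcs of $U$, because the component of $C$ has only one cycle. So $S$ satisfies N2 and N3, with $h^S=x$. In the new outer network the component of $S$ is a tree $H$. We call it the floating tree of this pivot and sign it so that $\tau_S=1$. If an arc is removed instead, let $H$ and $\tau$ be as in Section 2.

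In both cases, summing the equations of $H$ gives the tableau row of the leaving variable $\xi$:
$$\lambda\xi=-\tau\cdot\hat b+\sum_{g\notin B}\tau(g)x_g-\sum_{S'}\tau_{S'}t_{S'}.\tag{5}$$
Here $\lambda>0$, and $S'$ ranges over the old cuts in $H$. So $\tau\cdot\hat b>0$. Either an outer arc with $\tau(g)>0$ enters, or an outer cut with $\tau_{S'}=-1$ is dropped. Neither event affects N1–N3 for the remaining cuts. ∎

### 3.4 Bounding the number of pivots

The algorithm is given in Figure 2. The most recent cut is called the *source*. The distance from the source to an arc is measured in $\hat B$, to the nearer end of the arc. A cut that is dropped and later added again counts as a new element.

```
procedure BLOSSOM-SIMPLEX;
    start from an optimal basis of the relaxation;
    while x is fractional on a cycle of the outer basis do begin
        if there is a source and its component has such a cycle
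            then let C be that cycle
            else let C be any such cycle, and begin a new stage;
        pivot to add S(C), and make it the source s;
        while some outer arc has x_e < 0 do
            pivot on such an arc nearest to s;
    end;
end.
```
Figure 2: The BLOSSOM-SIMPLEX algorithm.

We examine each pivot halfway through: the leaving arc has been removed or the new cut added, but no variable has yet entered. At this moment, an outer element $v$ is *reached with sign* $\sigma\in\{1,-1\}$ if some $w\ge0$, supported on the remaining basic outer arcs, satisfies
$$\hat Aw=\hat b-\sigma\mathbf 1_v.$$
We call $w$ a *witness*.

**Lemma 3.7** The source is reached with sign $+1$ at every pivot. Moreover, suppose that $v$ is reached with sign $\sigma$ and witness $w$.

(a) The element $v$ lies in the floating tree $H$, $\tau_v=\sigma$, and $w$ is integral on the arcs of $H$.

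(b) Unless $v$ is dropped, $w$ extends by non-negative integers to any newly outer arcs. After the pivot, $x=w+\sigma\hat B^{-1}\mathbf 1_v$ on the outer arcs.

(c) If the next pivot is in the same stage and $v$ is outer at that pivot, then $v$ is again reached with sign $\sigma$.

*Proof:* We have $0=\tau\cdot\hat Aw=\tau\cdot\hat b-\sigma\tau_v$ and $\tau\cdot\hat b>0$, so $\tau_v=\sigma$. On $H$, the vector $w$ solves a tree system with integral demands. This proves (a).

If a cut $S'\ne v$ is dropped, then $S'\in H$. Thus $w$ is integral on $\delta(S')$ and sums to one there, and Lemma 3.5 gives the extension. This proves (b).

Suppose that the next pivot removes an arc $e$. Since $x_e<0$, part (b) and Lemma 2.2(c) give $w_e=0$. So $w$ is still a witness, which proves (c) in this case.

When a cut is added, the preceding basic solution is a witness for it with sign $+1$. By (a) and (5), the source is not dropped. By the case just proved, it remains reached until the next cut is added.

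Finally, suppose that the next pivot adds $S=S(C)$ in the same stage, and that $v$ stays outer. Both $v$ and the source were in $H$. They are still connected after the pivot, by N2 if a cut was dropped. Hence $C$ is the anchor of $v$. The path from $v$ to $C$ enters $U$ exactly once, since $U$ is connected and contains $C$. So $\hat B^{-1}\mathbf 1_v$ is $\pm1$ on one arc of $\delta(S)$ and zero on the others. As $x$ vanishes on $\delta(S)$ and $w\ge0$, part (b) gives $w(\delta(S))=1$. Thus $w$ satisfies the equation of the new cut and remains a witness. ∎

Let $f$ denote the witness of the source. By (b), $x=f+\hat B^{-1}\mathbf 1_s$ on the outer arcs. In particular, all negative outer arcs lie in the component of $s$.

**Lemma 3.8** There are at most $n$ stages.

*Proof:* Suppose that $x$ is fractional on $k$ outer cycles just before a cut is added. Then $f$ is fractional on exactly the $k-1$ cycles other than $C$. By Lemma 3.7(a) and (b), these cycles avoid every floating tree until the next cut is added, and $f$ gains no fractional arcs. Outside the component of the source we have $x=f$. So at most $k-1$ fractional cycles lie outside that component when the inner loop ends.

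Therefore $k$ never increases, and it decreases at the end of each stage. Initially $k\le n$. ∎

**Lemma 3.9** No cut is dropped in the stage in which it was added. Hence a stage adds fewer than $2n$ cuts.

*Proof:* Consider the first such cut to be dropped. It has been outer ever since it was added, for otherwise a later cut containing it would have been dropped first. By Lemma 3.7 it has sign $+1$, contrary to (5). The bound follows from laminarity. ∎

**Lemma 3.10** When an arc $e$ leaves, its end $u$ nearest to the source is reached, and $\tau_u\hat a_{ue}<0$.

*Proof:* Let $P$ be a shortest path from $s$ to $u$. By the choice of $e$, we have $x\ge0$ on $P$. In particular $e\notin P$, so $P$ lies in $H$, and (1) gives the inequality.

The vector $w=f+\pi_{su}$ satisfies $\hat Aw=\hat b-\tau_u\mathbf 1_u$. Suppose that $\pi_{su}$ is $-1$ on an arc $g$. Path vectors from $s$ in $H$ agree on their common arcs, so Lemma 2.1 shows that $\hat B^{-1}\mathbf 1_s$ is negative on $g$. Then $f_g>x_g\ge0$. Since $f_g$ is an integer, $w_g\ge0$. So $w$ is a witness for $u$. ∎

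**Theorem 3.11** From any dual feasible basis of the relaxation, the dual simplex method finds an integral optimal solution of (M), or proves infeasibility, in $O(n^3\log n)$ pivots. It adds at most $2n^2$ cuts and uses $O(mn^3\log n)$ arithmetic operations. Ties in the ratio test may be broken arbitrarily.

*Proof:* First apply Theorem 3.4. Then fix a stage, and charge each pivot that removes an arc to the element $u$ of Lemma 3.10.

Once $u$ is reached, it keeps its sign for as long as it is outer. During this time (1) shows that no arc $g$ with $\tau_u\hat a_{ug}<0$ enters, and dropping another cut creates no arc at $u$. Each charge removes one such arc, so $u$ is charged at most $n$ times. By Lemma 3.9, an element that ceases to be outer does not become outer again in the stage.

Cuts added in the stage have sign $+1$ and non-negative coefficients, so they are never charged. There are at most $3n-1$ other elements. The stage therefore has at most $(3n-1)n+(2n-1)\le4n^2$ pivots. Lemmas 3.8 and 3.9 now give the bounds on pivots and cuts.

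The outer network, its basic solution, the row (3) or (5), and the ratio test each take $O(m)$ operations. ∎

A finite integral capacity $u_e$ is written as a new row $x_e+x'_e=u_e$. If $e$ is a link or loop, we use this row to replace one unit coefficient of $x_e$ by a coefficient of $x'_e$. The result is again a bidirected network, and we use its blossom inequalities.

**Corollary 3.12** From any dual feasible basis of its relaxation, the capacitated general matching problem is solved in $O(m^3\log m)$ dual simplex pivots.

When all capacities are finite, any basis of $A$ gives a starting basis: put each nonbasic arc at the bound indicated by the sign of its reduced cost.

## 4 A dual simplex algorithm for submodular flows

Let $(V,E)$ be a directed graph with $n\ge2$ nodes, and let $\partial x(S)$ be the net flow into $S$. The nodes are partitioned into *parts* $V_1,V_2,\dots$. On the subsets of each part we have a real-valued submodular function $\rho$ with $\rho(\emptyset)=0$. We assume that $\sum_i\rho(V_i)=0$, and that shrinking the parts leaves a connected graph. We consider
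$$\min\{c\cdot x:\ \partial x(V_i)=\rho(V_i),\quad \partial x(S)+t_S=\rho(S)\ \ (\emptyset\ne S\subsetneq V_i),\quad x,t\ge0\},\tag{S}$$
with one redundant equation omitted.

With a single part this is the submodular flow problem, and with singleton parts it is the transshipment problem. For polymatroids $r_1,r_2$ of equal rank on a set $N$, take two copies of $N$ as parts. Join the second copy of each element to the first by an arc. Use $r_1(S)$ on the first part and $r_2(N\setminus S)-r_2(N)$ on the second. Then (S) is the usual program for common bases.

A *base* is a vector $z$ with $z(S)\le\rho(S)$ for all $S\subseteq V_i$, and with equality for each $V_i$. A set is *tight* for $z$ if equality holds for it. For distinct $u,v$ in one part, the *exchange capacity* is
$$\kappa(u,v)=\min\{\rho(S)-z(S):u\in S,\ v\notin S\}.$$
Raising $z(u)$ and lowering $z(v)$ by an amount between $0$ and $\kappa(u,v)$ gives another base. For $\emptyset\ne S\subsetneq V_i$, with $u$ ranging over $S$ and $v$ over $V_i\setminus S$,
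$$\max_{u,v}\kappa(u,v)\ \le\ \rho(S)-z(S)\ \le\ \sum_{u,v}\kappa(u,v).\tag{6}$$
To see the second inequality, write $S=\bigcup_u\bigcap_vX_{uv}$, where $X_{uv}$ attains $\kappa(u,v)$. The function $\rho-z$ is non-negative and submodular, so it is subadditive under both union and intersection.

### 4.1 Chain bases

In a *chain basis*, the cuts in each part form a chain. We extend it to $\emptyset=S_0\subset S_1\subset\dots\subset S_k=V_i$ and call the sets $K_j=S_j\setminus S_{j-1}$ *blocks*. With $t_{S_0}=t_{S_k}=0$, the equations of the chain are equivalent to
$$\partial x(K_j)+t_{S_j}-t_{S_{j-1}}=\rho(S_j)-\rho(S_{j-1}).$$
These are flow conservation equations on the blocks, in which $t_{S_j}$ is an arc from $K_{j+1}$ to $K_j$. In particular, $B$ is a spanning tree on the blocks.

We use two kinds of leaving variable: a basic arc, or a slack $t_S$ with $S_{j-1}\subsetneq S\subsetneq S_j$. In the second case $S$ *splits* $K_j$, and $B$ together with the arc $t_S$ is a spanning tree on the refined blocks.

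In either case, delete the leaving variable from the tree, and let $H$ be the side containing its head. Summing the equations of $H$ gives the tableau row. Its coefficients are $0$ and $\pm1$, and the eligible variables are those directed out of $H$. An entering slack *merges* two consecutive blocks. The new basis is therefore again a chain basis.

The *violation* $\mu$ of a basis is the largest amount by which any variable of (S) is negative, or zero if none is. A pair $(f,z)$ is *compatible* with the basis if $f\ge0$ is zero outside $B$, and $z$ is a base for which all cuts are tight.

**Lemma 4.1** Consider a chain basis with violation $\mu$.

(a) If $(f,z)$ is compatible and $\eta=\|\partial f-z\|_1$, then $\|x-f\|_\infty\le\eta$ and $\mu\le n\eta$.

(b) There is a base $z$ for which all cuts are tight and $\|z-\partial x\|_\infty\le\mu$.

*Proof:* (a) For a basic arc $e$ with head side $H$, we have $x_e-f_e=z(H)-\partial f(H)$. This gives the first bound, and also $x_e\ge-\eta$. For any $S$,
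$$t_S=(\rho-z)(S)+(z-\partial f)(S)+\partial(f-x)(S)\ge-n\eta.$$

(b) For a block $K=K_j$ and $X\subseteq K$, put $\rho_K(X)=\rho(S_{j-1}\cup X)-\rho(S_{j-1})$. We use two standard facts [9, 14].

- Bases of the functions $\rho_K$ combine to a base of $\rho$ for which the chain is tight.
- For any $a\in\mathbf R^K$, there are a vector $y\le a$ and a base $z\ge y$ of $\rho_K$ with $y(K)=\min_{X\subseteq K}\{\rho_K(X)+a(K\setminus X)\}$.

Take $a=\partial x$ on $K$. Then $a(K)=\rho_K(K)$ and $a(X)\le\rho_K(X)+\mu$. So both $a-y$ and $z-y$ are non-negative with sum at most $\mu$, and the claim follows. ∎

### 4.2 The procedure PUSH

We maintain a compatible pair $(f,z)$ in which all flows are multiples of $\Delta$. Exchange capacities need not be multiples of $\Delta$. Following [12, 16], we absorb the difference in an auxiliary function $\psi$ on pairs of nodes, which always satisfies $\psi(u,v)=-\psi(v,u)$ and $|\psi(u,v)|\le\Delta$. The *excess* of $v$ is
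$$\varepsilon(v)=\partial f(v)-z(v)-\sum_u\psi(v,u).$$
The excesses sum to zero. A pair $(u,v)$ is *open* in each of the following cases.

- There is a basic arc $(u,v)$.
- There is a basic arc $(v,u)$ with positive $f$.
- The nodes $u,v$ lie in one block and $\psi(u,v)\le0$.

Along an open pair we can move $\Delta$ units of excess from $u$ to $v$, by raising $f$, lowering $f$, or raising $\psi(u,v)$, respectively.

The procedure PUSH (Figure 3) is called at a node $s$ with $\varepsilon(s)>n^2\Delta$, and it grows a set $R$. A block $K=K_j$ is *mixed* if it meets both $R$ and its complement. For such a block put $S(K)=S_{j-1}\cup(R\cap K)$. The *boundary variables* are the basic arcs entering $R$ and the slacks $t_{S(K)}$ of the mixed blocks.

```
procedure PUSH(s);
    R ← {s};
    while ε(v) ≥ 0 for all v ∈ R do
        if a pair (u,v) with u ∈ R, v ∉ R is open then
            add v to R, with predecessor u
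        else if κ(u,v) > 0 for some u ∈ R, v ∉ R in one block then begin
            choose such a pair with u first in a fixed order;
            α ← min{κ(u,v), ψ(u,v)};
            raise z(u) by α, and lower z(v) and ψ(u,v) by α
        end
        else pivot on a negative boundary variable;
    move Δ units along the predecessor path from s
        to a node of R with negative excess;
end.
```
Figure 3: Procedure PUSH.

An exchange preserves all excesses and keeps the cuts tight. It either opens $(u,v)$ or makes $\kappa(u,v)$ zero. Exchanges at $u$ keep tight every tight set that contains $u$. Once $u$ is finished, it lies in a tight set between $S_{j-1}$ and $S(K)$. While $R$ and the basis are fixed, later exchanges cannot lower $z$ on that set. Hence at most $n^2$ exchanges occur in succession.

**Lemma 4.2** Whenever PUSH calls for a pivot, some boundary variable is negative. The pair $(f,z)$ remains compatible after the pivot.

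*Proof:* No open pair leaves $R$. So no basic arc leaves $R$, and the basic arcs entering $R$ have $f=0$.

Let $K$ be mixed, and let $u\in S(K)$ and $v\notin S(K)$ lie in the same part. Either a cut contains $u$ but not $v$, or both nodes lie in $K$. In both cases $\kappa(u,v)=0$. By (6), $S(K)$ is tight for $z$. This proves the claim about compatibility, and it gives
$$t_{S(K)}=z(R\cap K)-\partial x(R\cap K).$$
For a block inside $R$, the right-hand side is zero. The basic arcs entering $R$ carry a total of $\partial x(R)$. The boundary variables therefore sum to
$$z(R)=\partial f(R)-\varepsilon(R)-\sum_{u\in R,\,v\notin R}\psi(u,v)\le-\varepsilon(s)+n^2\Delta<0.\qquad∎$$

**Lemma 4.3** A call of PUSH makes at most $2n^2$ pivots.

*Proof:* A basic arc with both ends in $R$ does not leave, and a split does not separate two nodes of $R$. Exchanges do not change $\psi$ inside $R$. The predecessor pairs therefore stay open, and at each pivot all blocks that meet $R$ lie on the head side $H$. Consequently the head block of the entering variable is disjoint from $R$.

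In particular, once a node is in $R$, no arc directed into it enters the basis. So at most $n^2$ pivots remove an arc.

A split places some $u\in R$ in an earlier block than some $v$ with which it shared a block. These two nodes could be reunited only by merging the block of $u$ with its successor. The entering slack would then have its head at a block that meets $R$, which is impossible. So there are at most $n^2$ splits. ∎

### 4.3 A strongly polynomial bound

The algorithm works in *rounds*. A round first computes the violation $\mu$, and stops if $\mu=0$. Otherwise it takes $z$ from Lemma 4.1(b) and sets $\Delta=\mu$ and $\psi=0$. It obtains $f_e$ by rounding $\max\{x_e,0\}$ down to a multiple of $\Delta$.

The round then runs $\lceil\log_2(3n^5)\rceil$ *phases*. Each phase halves $\Delta$, resets $\psi$ to zero, and calls PUSH until every excess is at most $n^2\Delta$.

**Lemma 4.4** A round makes $O(n^5\log n)$ pivots. If it does not prove infeasibility, its final basic solution $x'$ and violation $\mu'$ satisfy
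$$\mu'\le\mu/n,\qquad\|x'-x\|_\infty\le3n^3\mu.$$

*Proof:* Initially $\|f-x\|_\infty\le\mu$, so every excess is at most $n\mu\le n^2\Delta$. After $\Delta$ is halved and $\psi$ is reset, every excess is at most $(2n^2+2n)\Delta$. A call lowers $\varepsilon(s)$ by $\Delta$ and leaves the receiving node with excess below $\Delta$. So a phase makes at most $2n^3$ calls, and Lemma 4.3 gives the bound on pivots.

Summing over the phases, each $f_e$ changes by at most $2n^3\mu$. At the end $\|\varepsilon\|_1\le2n^3\Delta$, and so
$$\|\partial f-z\|_1\le3n^3\Delta\le\mu/n^2.$$
Both inequalities now follow from Lemma 4.1(a). ∎

To count the rounds, we show that the violation in each round, apart from the last few, is within a polynomial factor of one of $n^2$ fixed numbers.

**Lemma 4.5** There are $O(n^2)$ rounds.

*Proof:* Suppose that rounds $0,\dots,\ell$ start with basic solutions $x^0,\dots,x^\ell$ and positive violations $\mu_0,\dots,\mu_\ell$. Write $x^*=x^\ell$, and let $z^*$ be the initial base of round $\ell$. Let $Q$ consist of the non-zero values $|x^*_e|$ and the exchange capacities of $z^*$. Then $|Q|\le n^2$.

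Fix $k\le\ell-6$, and put $D=\|x^*-x^k\|_1$. Every variable of (S) differs by at most $D$ between the two solutions, so $D\ge\mu_k-\mu_\ell\ge\mu_k/2$. By Lemma 4.4, $\|x^*-x^k\|_\infty\le6n^3\mu_k$. Each solution has fewer than $n$ non-zero arcs, so $D\le12n^4\mu_k$.

Among the variables that are nonbasic at the start of round $k$, take one whose absolute value $\gamma$ at $x^*$ is largest. Clearly $\gamma\le D$. Of these variables, at most $n-1$ arcs and $n-1$ slacks are non-zero at $x^*$. The tableau rows of the basic arcs have coefficients $0$ and $\pm1$, so
$$D\le2(n-1)^2\gamma+(n-1)\gamma\le2n^2\gamma.$$
Hence
$$\frac{\mu_k}{4n^2}\le\gamma\le12n^4\mu_k.$$

If the chosen variable is an arc, then $\gamma\in Q$. If it is a slack $t_S$, then $\rho(S)-z^*(S)$ differs from $\gamma$ by at most $n\mu_\ell\le\mu_k/(8n^2)$. By (6), some exchange capacity of $z^*$ lies between $(\rho(S)-z^*(S))/n^2$ and $\rho(S)-z^*(S)$. In both cases some $q\in Q$ satisfies
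$$\frac{\mu_k}{8n^4}\le q\le13n^4\mu_k.$$
Since $\mu_{k+1}\le\mu_k/n$, each $q$ satisfies these inequalities for $O(1)$ values of $k$. Thus $\ell=O(n^2)$. ∎

**Theorem 4.6** From any dual feasible chain basis, the dual simplex method solves (S), or proves it infeasible, in $O(n^7\log n)$ pivots. Ties in the ratio test may be broken arbitrarily. The number of arithmetic operations and evaluations of $\rho$ is polynomial in $n$ and $m$.

*Proof:* Lemmas 4.4 and 4.5 give the bound on pivots. The violation, the exchange capacities, and the base of Lemma 4.1(b) each require polynomially many submodular function minimizations [14]. These take strongly polynomial time [16].

No floor operation is needed. An arc with $x_e>3n^3\mu$ can be left unrounded, since its flow stays above $\Delta$ throughout the round. The other arcs can be rounded by binary search. ∎

To impose a capacity $u_e$ on an arc $e=(v,w)$, introduce a singleton part $\{q\}$ with $\rho(\{q\})=u_e$. Replace $e$ by arcs $(v,q)$ and $(w,q)$, which carry $x_e$ and $u_e-x_e$. Subtract $u_e$ from $\rho(S)$ for every $S$ containing $w$. The resulting program is the standard form of the capacitated one, up to row operations.

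**Corollary 4.7** From any dual feasible chain basis, the capacitated version of (S) is solved in $O((n+m)^7\log(n+m))$ dual simplex pivots.
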